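# PREDICTOR-CORRECTOR ALGORITHM WITH AN APPROXIMATE INVERSE FOR CONVEX QUADRATIC PROGRAMMING WITH UPPER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the Newton systems needed for convex quadratic programming with upper bounds, starting on the central path, when each exact solve comes with an estimate of the whole scaled inverse, accurate to $\eta$ in every entry. Other computation is not counted. First, we give a predictor-corrector algorithm that reduces the duality gap by a factor $\varepsilon$ with $O((1+\sqrt{\eta n})\log(2/\varepsilon))$ systems. Second, for every fixed $\beta>0$ and large $n$, every deterministic algorithm that tolerates all such estimates needs $\lfloor n^{-\beta}\sqrt{\eta n}\rfloor$ systems to reduce the gap eightfold, even for strictly convex problems with bounds only. Thus $\sqrt{\eta n}$ is the right order in this model, up to a factor $n^{o(1)}$, for $1/n\le\eta\le1$.

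## 1. Introduction

Guo and Wu [1] carried the predictor-corrector method of Mizuno, Todd and Ye [2] over to convex quadratic programming with upper bounds. Using a step of Monteiro and Adler [3], they made the corrector reduce the duality gap too. The guaranteed factor is $1-\Theta(1/\sqrt n)$, and this dependence on $n$ remains in the recent analysis [4]. We ask what an iteration must know in order to do better.

One source of knowledge is the scaled inverse of the Newton matrix. In linear programming it is a projection, and its diagonal consists of the leverage scores. Vaidya [5] built a barrier from these scores. Lee and Sidford [6] used estimates of them to replace $n$ by the rank of the constraint matrix. The lower bounds in [7, 8, 9] concern particular methods or paths, so they do not say how much such estimates can help.

We give the algorithm an estimate of every entry of the scaled inverse, with additive error at most $\eta$. For deterministic algorithms with free side computation, and $1/n\le\eta\le1$, we show that an eightfold reduction of the gap from a central point takes $n^{\pm o(1)}\sqrt{\eta n}$ Newton systems in the worst case. This has two consequences in the model.

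- Accuracy $1/\mathrm{polylog}(n)$ leaves the exponent $1/2$ unchanged, whatever weights or correctors are derived from the estimates.
- A reduction by an absolute constant factor per iteration is possible for $\eta=O(1/n)$. It is impossible for $\eta\ge n^{-1+c}$ with fixed $c>0$.

The algorithm uses Minty's parametrization [10]. The lower bound is a resisting oracle in the sense of Nemirovski and Yudin [11]. Its main difficulty is that all earlier estimates must stay valid while the instance changes. We achieve this with a random quadratic term whose spectrum has no large gap, using Kashin's argument on random subspaces [12].

Section 2 describes the model and the algorithm. Section 3 proves convergence, and Section 4 proves the lower bound. Section 5 states what remains open.

## 2. The Algorithm

We consider

$$(\mathrm{QP})\qquad \min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\quad x+z=d,\quad x,z\ge0,$$

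where $Q\in R^{n\times n}$ is symmetric and positive semi-definite. A pair $(s,w)\ge0$ is dual feasible at $x$ if $Qx+c-s+w$ is in the range of $A^T$. As in [1], put $\hat x=(x,z)$, $\hat s=(s,w)$ and $\hat n=2n$. The duality gap is $\hat x^T\hat s$. Products and roots of vectors are taken componentwise, and $e$ is the vector of ones. A feasible point is central if $\hat x\hat s=\mu e$ with $\mu>0$.

Let $D=\mathrm{diag}(D_1,D_2)$ be positive diagonal and let $r\in R^{\hat n}$. The Newton system for $\hat d_x=(d_x,d_z)$ and $\hat d_s=(d_s,d_w)$ is

$$Ad_x=0,\quad d_x+d_z=0,\quad Qd_x-d_s+d_w\in\mathrm{range}\,A^T,\quad D\hat d_x+D^{-1}\hat d_s=r. \tag{1}$$

Its solution satisfies $D\hat d_x=P_Dr$, where

$$P_D=JZ\,[Z^T(Q+J^TJ)Z]^{-1}Z^TJ^T,\qquad J=\begin{pmatrix}D_1\\-D_2\end{pmatrix}, \tag{2}$$

and the columns of $Z$ form a basis of $\ker A$. We call $P_D$ the *scaled inverse*. It is symmetric, and $0\preceq P_D\preceq I$.

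Fix $0<\eta\le1$. An algorithm is given $\eta$ and a central point $(\hat x^0,\hat s^0)$. It learns about the data only through *calls*. In a call it chooses any $D$ and $r$, and receives

$$P_Dr\quad\text{and a matrix }\tilde P\text{ with }\ |\tilde P_{ij}-(P_D)_{ij}|\le\eta\ \text{ for all }i,j. \tag{3}$$

It must be correct for all replies that satisfy (3). Between calls it may compute anything, and it need not follow any path. For $\eta=1$ the estimate may be zero, and a call is an ordinary Newton solve.

Put

$$\gamma=\frac1{64},\qquad R=\min\Big\{\sqrt{\hat n},\ \frac1{32\sqrt\eta}\Big\},\qquad \theta=\frac{R}{4\sqrt{\hat n}},\qquad \psi(p)=\max\{\sqrt{1+p^2},\ |p|+\gamma\}.$$

We apply $\psi$ to vectors componentwise.

**Algorithm**

*Initialization.* Start from the central point, with $\hat x\hat s=\mu e$. Repeat the following two steps.

*Predictor step.* Replace $\mu$ by $(1-\theta)^2\mu$. Set

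$$v=\sqrt{\hat x\hat s/\mu},\qquad D=\mathrm{diag}\sqrt{\hat s/\hat x},\qquad r^0=2(e-v).$$

Make the call $(D,r^0)$. Choose a symmetric matrix $\bar P$ such that

$$0\preceq\bar P\preceq I,\qquad \bar Pr^0=P_Dr^0,\qquad |\bar P_{ij}-\tilde P_{ij}|\le\eta. \tag{4}$$

Such a matrix exists, since $P_D$ is one.

*Corrector step.* Find a solution $p$ of

$$p=(2\bar P-I)(\psi(p)-v). \tag{5}$$

Make the call $(D,r)$ with $r=2(\psi(p)-v)$. Add $\sqrt\mu\,(\hat d_x,\hat d_s)$ to $(\hat x,\hat s)$.

The corrector solves a nonlinear centering problem for the model $\bar P$. The term $|p|+\gamma$ leaves a margin that absorbs the error of the model.

## 3. Convergence Results

In both lemmas we assume that, after the update of $\mu$,

$$v\ge e/2,\qquad \|v-e\|\le R. \tag{6}$$

For a vector $p$, put $\bar x=\psi(p)+p$, $\bar s=\psi(p)-p$ and $g=\bar x+\bar s-2e$. In each coordinate, either $\bar x_i\bar s_i=1$ or $\min(\bar x_i,\bar s_i)=\gamma$. In both cases

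$$\bar x_i,\bar s_i\ge\gamma,\qquad g_i\ge0,\qquad 1\le\bar x_i\bar s_i\le1+\gamma g_i,\qquad |\bar x_i-\bar s_i|\le g_i+2\sqrt{g_i}. \tag{7}$$

**Lemma 3.1.** *Equation (5) has a solution. Every solution satisfies $\|g\|_1\le4R^2$ and $(\bar x-v)^T(\bar s-v)\le R^2$.*

*Proof.* For any $p$, (6) and (7) give

$$\|\psi(p)-v\|^2-\|p\|^2=(\bar x-v)^T(\bar s-v)\le\|v-e\|^2-\sum_i(v_i-\gamma)g_i\le R^2-\tfrac14\|g\|_1 .$$

Since $\|2\bar P-I\|\le1$, the left side is nonnegative whenever $p=t(2\bar P-I)(\psi(p)-v)$ with $0\le t\le1$. This proves both bounds. For $t<1$ this equation has a solution by the contraction principle, because $\psi$ is 1-Lipschitz. The bound on $g$ keeps these solutions bounded, and a limit point as $t\to1$ solves (5). ∎

**Lemma 3.2.** *The new point $(\hat x^+,\hat s^+)$ is strictly feasible, and $v^+=\sqrt{\hat x^+\hat s^+/\mu}$ satisfies $v^+\ge e/2$ and $\|v^+-e\|\le R/2$.*

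*Proof.* By (5), $\bar x=v+\bar Pr$ and $\bar s=v+(I-\bar P)r$. Also $r=r^0+g$. So by (4) the scaled new point is

$$v+P_Dr=\bar x+u,\qquad v+(I-P_D)r=\bar s-u,\qquad\text{where } u=(P_D-\bar P)g.$$

Lemma 3.1 gives $\|u\|_\infty\le8\eta R^2\le\gamma/2$. Thus $\bar x+u\ge\bar x/2$ and $\bar s-u\ge\bar s/2$. This proves strict feasibility and $v^+\ge e/2$.

Since $(P_Dr)^T(I-P_D)r\ge0$, we have

$$\|u\|^2\le(\bar x-v)^T(\bar s-v)-u^T(\bar x-\bar s)\le R^2+2\gamma R^2+4R\|u\|.$$

Hence $\|u\|\le5R$. Expanding $(\bar x_i+u_i)(\bar s_i-u_i)$ and using (7), we get

$$|(v_i^+)^2-1|\le\tfrac32\gamma g_i+\gamma\sqrt{g_i}+\tfrac12\gamma|u_i|.$$

With $t=|(v_i^+)^2-1|$ we have $|v_i^+-1|\le\min(t,\sqrt t)$. This function of $t$ is increasing and subadditive. Therefore

$$\|v^+-e\|\le\big(\sqrt{6\gamma}+2\gamma+\tfrac52\gamma\big)R\le R/2.\qquad∎$$

**Theorem 3.1.** *From a central point of any problem (QP), and for any replies satisfying (3), the algorithm reduces the duality gap by a factor $\varepsilon\in(0,1)$ with $O((1+\sqrt{\eta n})\log(2/\varepsilon))$ calls.*

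*Proof.* The conclusion of Lemma 3.2 holds at the start. The update of $\mu$ divides $v$ by $1-\theta\ge3/4$. Afterwards $\|v-e\|\le(R/2+\theta\sqrt{\hat n})/(1-\theta)\le R$. So (6) holds in every iteration. After $k$ iterations the gap is

$$\mu\|v^+\|^2\le\tfrac94\hat n\mu=\tfrac94(1-\theta)^{2k}(\hat x^0)^T\hat s^0,$$

and $1/\theta=O(1+\sqrt{\eta n})$. ∎

## 4. The Lower Bound

Fix $0<\beta\le1$ and let $n$ be large. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\beta$. Put

$$\delta=\frac\beta{80},\quad \kappa=n^{16\delta},\quad T=\Big\lfloor\frac{\sqrt{\eta n}}{\kappa^5}\Big\rfloor,\quad M=\Big\lceil\frac{\kappa^3}\eta\Big\rceil,\quad \sigma=\kappa\sqrt{\frac{TM}n},\quad \Lambda=\kappa^2\sqrt n,\quad \chi=n^{-4}.$$

We may assume $T\ge1$. Then

$$TM/n\le T^2M/n\le2\kappa^{-7},\qquad T/n\le\eta\kappa^{-10},\qquad\sigma\le1. \tag{8}$$

We write $\Pi_E$ for the Euclidean projection onto a subspace $E$. Besides standard scalar and Gaussian estimates, we use two published results.

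*Reweighting* [13, Theorem 2]. For a subspace $\mathcal C\subset R^n$ and $\tau>0$, there is a diagonal matrix $0\preceq W\preceq I$ such that all diagonal entries of $\Pi_{W\mathcal C}$ are at most $\tau$, and $W_{ii}=1$ for all but $\dim\mathcal C/\tau$ indices.

*Freedman's inequality* [14, Corollary 1.3]. Let $X_k$ be $d_1\times d_2$ martingale differences with $\|X_k\|\le K$. Suppose $\sum\mathbb E_{k-1}X_kX_k^T$ and $\sum\mathbb E_{k-1}X_k^TX_k$ have norm at most $V$. Then some partial sum has norm at least $t$ with probability at most $(d_1+d_2)\exp(-t^2/(2V+2Kt/3))$.

**The instances.** Let $Q_0$ have eigenvalues $q_i=n^{16i/n-8}$, $1\le i\le n$, and a uniformly random orthonormal eigenbasis. For subspaces $U\subset N\subset R^n$, put

$$\mathcal L(N,U)=\{(\ell+m,\ m):\ \ell\in U,\ m\perp N\}\subset R^n\times R^n.$$

Such a space $\mathcal L$ defines a positive definite matrix $Q$ by

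$$u^TQu=\chi\|u\|^2+\min_{(u',m)\in\mathcal L}\{\chi^{-1}\|u-u'\|^2+m^TQ_0m\}. \tag{9}$$

The instance is

$$\min\ f(x)=e^T(x-e)+\tfrac12(x-e)^TQ(x-e),\qquad 0\le x\le(n+1)e. \tag{10}$$

For every $\mathcal L$, the point $x=e$, $z=ne$, $s=\mu e$, $w=\mu e/n$ with $\mu=n/(n-1)$ is central. Its gap is $2n^2/(n-1)$.

For $H=\mathrm{diag}(h_i)\succ0$, give $R^n\times R^n$ the inner product with norm $\|(u,m)\|_H^2=u^THu+m^TQ_0m$. Write $y^+=(y,0)$, $y^-=(H^{-1}y,0)$ and $\epsilon_i=(h_i^{-1/2}e_i,0)$. By direct multiplication and a count of dimensions,

$$\mathcal L(N,U)^\perp=\{(H^{-1}v,\ -Q_0^{-1}(v+\nu)):\ v\perp U,\ \nu\in N\}. \tag{11}$$

**Lemma 4.1.** *Each call determines a diagonal $H$ with entries in $[\chi/2,1/\chi]$ and a vector $a$ with the following property. If $\mathcal P$ is the $H$-orthogonal projection onto $\mathcal L$, then a valid reply can be computed from $\mathcal Pa^+$ and from $\eta$-accurate values of the numbers $S_{ij}=\langle\epsilon_i,\mathcal P\epsilon_j\rangle_H$.*

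*Proof.* Let $H_1=J^TJ+\chi I$ and $H=(H_1^{-1}+\chi I)^{-1}$. By (9), for every vector $y$,

$$\min_u\{(y-u)^TH_1(y-u)+u^T(Q-\chi I)u\}=\|y^+-\mathcal Py^+\|_H^2.$$

Comparing these quadratic forms in $y$ gives

$$H_1-H_1(Q+J^TJ)^{-1}H_1=H^{1/2}(I-S)H^{1/2}.$$

By (2), $P_D=JH_1^{-1}J^T-G(I-S)G^T$ with $G=JH_1^{-1}H^{1/2}$. Each row of $G$ has one nonzero entry, of modulus at most 1. Finally, $SG^Tr$ is determined by $\mathcal Pa^+$ for $a=H^{-1/2}G^Tr$. ∎

**The construction.** We keep subspaces $U\subset N\subset\mathcal C$ and a vector $\xi\in N$. Initially $U=0$, $N=\mathcal C=\mathrm{span}(e)$ and $\xi=-e/2$. The current instance is given by $\mathcal L(N,U+R\xi)$, where $R\xi$ is the line through $\xi$. The point $e+\xi$ will have a low objective value, but the exact answers will all lie in the smaller space $\mathcal L(N,U)$. We use two operations, and always have $\dim\mathcal C\le11T$.

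*Drawing a vector.* Take $W$ from the reweighting theorem with $\tau=88T/(\delta n)$. Let $\Pi=\Pi_{W\mathcal C}$ and $B=\{i:W_{ii}=1\}$, so that $|B|\ge(1-\delta/8)n$. Let $\bar e$ be the average of the unit vectors $e_j$, $j\in B$. Let $y$ be the sum of $M$ independent *pieces*

$$M^{-1/2}\big[(I-W\Pi)(e_j-\bar e)+\sigma(I-\Pi_{\mathcal C})\pi\big], \tag{12}$$

where $j$ is uniform in $B$ and $\pi$ is independent and uniform on the unit sphere. Since $W$ is the identity on $B$, each piece is orthogonal to $\mathcal C$. Add $y$ to $N$ and to $\mathcal C$.

*Registering a vector $y$.* Let $(u,m)$ be the $H$-orthogonal projection of $y^+$ onto the current $\mathcal L(N,U)$. Let $[y]=y^+-(u,m)$ be the residual. Add $u$ and $H(y-u)$ to $\mathcal C$. This has two effects:

(R) The projection $(u,m)$ stays in all later spaces $\mathcal L(N,U)$. The residual $[y]$ is $H$-orthogonal to $\tilde y^+$ for every vector $\tilde y$ drawn later.

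*Step $t$.* Given $(H,a)$, register $a$ and $\xi$. Draw $y=y_{2t-1}$ and register it. Draw $y'=y_{2t}$ and register it. Put $\omega=\sqrt n/\|y'\|^2$, and choose $\alpha\in[0,1]$ with

$$\alpha(2-\alpha)\Lambda^2\|[y]\|_H^2=\omega^2\|[y']\|_H^2. \tag{13}$$

Add to $U$ the vector

$$p_t=\xi+\alpha\Lambda y-\omega y',$$

and then replace $\xi$ by $\xi+2\Lambda y$. Let $\mathcal L_t=\mathcal L(N,U+R\xi)$, and reply with the exact data of $\mathcal L_t$.

We make $T$ steps, and $\mathcal L_0$ denotes the initial space. If $\omega$, $\alpha$ or the next call is undefined, it is chosen arbitrarily. This does not occur on the event of the next lemma. Note that $e,y_1,\dots,y_{2T}$ are mutually orthogonal. Let $Y_t$ be the matrix with columns $y_{2t-1},\dots,y_{2T}$, and put $\rho=\sqrt\eta\,\kappa^{-3/2}\log n$.

**Lemma 4.2.** *Suppose that, before the draws of each step $t$, at most $2n$ vectors $\phi$ and at most three subspaces $E$ of dimension at least $\delta n/2$ are selected on the basis of the past. With probability $1-o(1)$, all of the following hold.*

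(i) *$\|Y_t^T\phi\|=O(\rho)\|\phi\|$ for each selected $\phi$.*

(ii) *$\delta/5\le\|y_j\|^2\le10$ for all $j$, and $\Pi_EY_t$ has least singular value $\Omega(1)$ for each selected $E$.*

(iii) *Both $\sum_ty_{2t-1}$ and $\sum_ty_{2t}$ are at least $-e/(4\Lambda)$.*

(iv) *Let $F$ be spanned by the first $k$ or the last $k$ eigenvectors of $Q_0$, and let $\mathcal I$ be a set of at least $k+\delta n/2$ indices. Then $\|(m+\ell)_{\mathcal I}\|=\Omega(\|m\|)$ for all $m\in F$ and all $\ell$ in the final $N$.*

*Proof.* Each estimate below fails with probability at most $n^{-10}$, so a union bound suffices. Given the past, a piece has mean zero, norm at most $3/\sqrt M$, and covariance at most $9I/(nM)$.

Let $B_j$ be a matrix fixed before $y_j$ is drawn, with at most $2T$ rows and norm at most 1. Apply Freedman's inequality, piece by piece, to the matrix with columns $B_jy_j$. Here $K=3/\sqrt M$ and $V=O(T/n)$. By (8),

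$$\|(B_1y_1,\dots,B_{2T}y_{2T})\|=O\Big(\sqrt{T\log n/n}+\log n/\sqrt M\Big)=O(\rho). \tag{14}$$

Taking $B_j=\phi^T/\|\phi\|$ for $j\ge2t-1$, and zero otherwise, gives (i).

(ii) Write $\|\Pi_Ey_j\|^2$ as the sum of the squared norms of the projected pieces, plus cross terms. The map $\Pi_E(I-W\Pi)$ is the identity on those vectors of $E\cap\ker\Pi$ that are supported on $B$ and have sum zero. They form a space of dimension at least $\delta n/4$. So the first sum has mean at least $\delta/4$. It is at most 9, and it is within $o(1)$ of its mean by Hoeffding's inequality.

The cross terms form a martingale. Stop it when the projected partial sum has norm above 4. Its increments are $O(M^{-1/2})$ and its variance is $O(1/n)$. It therefore stays $o(1)$ and is never stopped. Thus $\delta/5\le\|\Pi_Ey_j\|^2\le10$, and the same holds for $E=R^n$.

Now use (14) with the rows of $B_j$ equal to $y_i^T\Pi_E/\|y_i\|$ for $2t-1\le i<j$, and zero otherwise. It shows that the off-diagonal part of $Y_t^T\Pi_EY_t$ has norm $O(\rho)=o(1)$. This proves (ii).

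(iii) Fix a coordinate $i$. The terms $e_j$ in (12) are nonnegative. The terms $-\bar e$ contribute at least $-2T\sqrt M/n$ in total. Since $|\Pi_{ij}|\le\tau$ and $\sum_j\Pi_{ij}^2\le\tau$, the terms containing $W\Pi$ form a martingale with increments $O(\tau)$ and variance $O(T\tau/n)$. They contribute $O(T\log n/n)$.

A unit linear functional of $\pi$ is subgaussian with variance parameter $1/n$. So the terms containing $\pi$ contribute $O(\sigma\sqrt{T\log n/n})$. Altogether each sum is at least $-O(\kappa T\sqrt M\log n/n)$, which is $-o(1/\Lambda)$ by (8).

(iv) Write $y_j=g_j+\sigma\pi_j+c_j$. Here $g_j$ and $\pi_j$ are $M^{-1/2}$ times the sums of the sampled coordinate vectors and of the sampled $\pi$'s, respectively. The $\pi_j$ are spherically symmetric, and are independent of each other and of $Q_0$. The argument for the cross terms in (ii) gives $\|\pi_j\|\ge1/2$.

The terms $-\bar e$ contribute $O(\sqrt{TM/n})$ to the norm of the matrix $(c_1,\dots,c_{2T})$. Freedman's inequality applies to the rest with $K=(2\sqrt\tau+\sigma)/\sqrt M$ and $V=O(T/n)$. Hence

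$$\|(c_1,\dots,c_{2T})\|=o(\sigma). \tag{15}$$

We can realize a basis of $F$, and positive multiples of the $\pi_j$, as the columns of a standard Gaussian $n\times k'$ matrix $\Gamma$, with $k'=k+2T$. We may assume $\|\Gamma\|\le4\sqrt n$. Fix a set $\mathcal I'$ of at least $k'+1+\delta n/4$ indices, a unit vector $u$, and a small $t>0$. The probability that $(\Gamma u)_{\mathcal I'}$ is within $2t\sqrt n$ of a multiple of $e_{\mathcal I'}$ is at most $O(t)^{k'+\delta n/4}$.

There are at most $2^n$ sets $\mathcal I'$, and the sphere has a $(t/4)$-net of at most $(9/t)^{k'}$ points. For a small constant $t$, the union bound $O(1)^nt^{\delta n/4}$ is below $e^{-n}$. So the distance in question is at least $t\sqrt n\|u\|$ for all $u$ and $\mathcal I'$. Consequently, for all $m\in F$, real $\vartheta_0$ and $\vartheta\in R^{2T}$,

$$\Big\|\Big(m+\vartheta_0e+\sigma\sum_j\vartheta_j\pi_j\Big)_{\mathcal I'}\Big\|=\Omega(\|m\|+\sigma\|\vartheta\|).$$

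Take for $\mathcal I'$ the set $\mathcal I$ without the at most $2TM=o(n)$ sampled indices. The $g_j$ vanish there, and (15) gives (iv). ∎

We now specify the selections. Consider step $t$, with matrix $H$. Let $N$ be the space before its draws, and let $\mathcal P$ be the $H$-orthogonal projection onto $\mathcal L_{t-1}$.

Let $\lambda$ be the $n$-th smallest of the $2n$ numbers $q_i,h_i$. At most $n$ of them lie on either side of $\lambda$, and $\chi/2\le\lambda\le1/\chi$. So each of the intervals $[\lambda/\kappa,\lambda)$ and $(\lambda,\kappa\lambda]$ contains at least $\delta n-1$ of the $q_i$. Define two subspaces of $N^\perp$:

- $E$ consists of the vectors supported on $\{i:h_i\le\lambda\}$ that lie in the span of the eigenvectors with $q_i\le\kappa\lambda$;
- $E'$ consists of the vectors supported on $\{i:h_i\ge\lambda\}$ that lie in the span of the eigenvectors with $q_i\ge\lambda/\kappa$.

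Both have dimension at least $\delta n-1-\dim N\ge\delta n/2$. We select them. We also select the vectors $\phi_i,\phi_i'\in N^\perp$ defined by

$$\phi_i^Ty=\langle\epsilon_i,\mathcal Py^-\rangle_H,\qquad \phi_i'^Ty=\langle\epsilon_i,(I-\mathcal P)y^+\rangle_H\qquad(y\perp N).$$

From now on we fix an outcome for which the conclusions of Lemma 4.2 hold.

**Lemma 4.3.** *At step $t$, every $y\perp N$ satisfies*

$$\frac{\|\Pi_Ey\|}{\sqrt{2\kappa\lambda}}\le\|\mathcal Py^-\|_H\le O\big(\sqrt{\kappa/\lambda}\big)\|y\|, \tag{16}$$

$$\sqrt{\frac\lambda{2\kappa}}\,\|\Pi_{E'}y\|\le\|(I-\mathcal P)y^+\|_H\le O\big(\sqrt{\kappa\lambda}\big)\|y\|. \tag{17}$$

*Moreover, (13) has a root $\alpha\in[0,1]$.*

*Proof.* Let $F$ be spanned by the eigenvectors with $q_i<\lambda/\kappa$, and let $\mathcal I=\{i:h_i\ge\lambda\}$. The choice of $\lambda$ gives $|\mathcal I|\ge\dim F+\delta n-1$. Split an arbitrary $m$ as $m_F+m'$ with $m'\perp F$. Then $\|m'\|^2\le(\kappa/\lambda)m^TQ_0m$. By Lemma 4.2(iv), $\|m_F\|=O(\|(m+\ell)_{\mathcal I}\|+\|m'\|)$ for $\ell$ in the final $N$. Hence

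$$\|m\|\le O\big(\sqrt{\kappa/\lambda}\big)\,\|(\ell+m,m)\|_H. \tag{18}$$

The same argument for $H^{-1}$ and $Q_0^{-1}$ gives, for all $v$ and all $\nu$ in the final $N$,

$$\|v+\nu\|\le O\big(\sqrt{\kappa\lambda}\big)\,\|(H^{-1}v,-Q_0^{-1}(v+\nu))\|_H. \tag{19}$$

For $y\perp N$, the inner product of $y^-$ with $(\ell+m,m)\in\mathcal L_{t-1}$ is $y^Tm$. The inner product of $y^+$ with an element of $\mathcal L_{t-1}^\perp$, written as in (11), is $y^T(v+\nu)$. So (18) and (19) give the upper bounds. For the lower bounds, test against $(u,u)$ with $u=\Pi_Ey$, and against $(H^{-1}v,-Q_0^{-1}v)$ with $v=\Pi_{E'}y$.

Now let $y,y'$ be the vectors drawn at step $t$. The residual $[y]$ is taken with respect to a subspace of $\mathcal L_{t-1}$. So (17) and Lemma 4.2(ii) give $\|[y]\|_H=\Omega(\sqrt{\lambda/\kappa})$.

Write $[y']$ in the form (11), with $\nu=\nu_0+\vartheta y+\vartheta'y'$ and $\nu_0\in N$. Then $\|\Pi_Ev\|\le\sqrt\lambda\,\|[y']\|_H$ and $\Pi_E\nu_0=0$. With (19) and Lemma 4.2(ii), this gives $|\vartheta'|=O(\sqrt{\kappa\lambda})\|[y']\|_H$. Therefore

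$$\|[y']\|_H^2=y'^Tv=y'^T(v+\nu)-\vartheta'\|y'\|^2\le O\big(\sqrt{\kappa\lambda}\big)\|[y']\|_H.$$

Thus $\omega\|[y']\|_H\le O(\kappa\sqrt n)\|[y]\|_H\le\Lambda\|[y]\|_H$, and (13) has a root. ∎

**Lemma 4.4.** *Every reply is valid for the instance given by $\mathcal L_T$. Moreover, the projection of $a^+$ at each step lies in the final $\mathcal L(N,U)$.*

*Proof.* Fix $t$ and use the inner product of step $t$. Let $\xi_{t-1}$ and $U_{t-1}$ be the values before this step, and let $N_t$ be the value after it. Put $\mathcal A=\mathcal L(N_t,U_{t-1})$.

The four residuals of step $t$ are orthogonal to $\mathcal A$. By (R), $[y]$ and $[y']$ are orthogonal to each other and to $[a]$ and $[\xi_{t-1}]$. Let

$$\bar p=[\xi_{t-1}]+\alpha\Lambda[y]-\omega[y'],\qquad \bar f=(2-\alpha)\Lambda[y]+\omega[y'].$$

These are the residuals of $p_t^+$ and $(\xi_t-p_t)^+$ with respect to $\mathcal A$. So $\mathcal L_t=\mathcal A+\mathrm{span}(\bar p,\bar f)$. By (13), $\bar f$ is orthogonal to $\bar p$. It is also orthogonal to $[a]$ and $[\xi_{t-1}]$.

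Thus, for $u=a$ or $u=\xi_{t-1}$, the projection of $u^+$ onto $\mathcal L_t$ is its registered projection plus a multiple of $\bar p$. By (R), this vector lies in the final $\mathcal L(N,U)$. The remainder is a combination of the four residuals, so it is orthogonal to $y_j^+$ for $j>2t$. It is also orthogonal to $\mathcal L_t$. Since

$$\mathcal L_T\subset\mathcal L_t+\mathrm{span}\{y_j^+:j>2t\},$$

the projections $\mathcal P_t,\mathcal P_T$ onto $\mathcal L_t,\mathcal L_T$ agree on $a^+$ and on $\xi_{t-1}^+$. In particular, the exact part of the reply is valid.

For the estimates, let $y$ range over the column space of $Y_t$, and put

$$\mathcal L^-=\mathcal L_{t-1}\cap\{y^-\}^\perp=\mathcal L(N_T,U_{t-1})+\mathrm{span}(\xi_{t-1}^+),\qquad \mathcal L^+=\mathcal L_{t-1}+\{y^+\}.$$

Both $\mathcal L_t$ and $\mathcal L_T$ contain $\mathcal L(N_T,U_{t-1})$ and are contained in $\mathcal L^+$. So $\mathcal P_t-\mathcal P_T$ vanishes on $\mathcal L^-$ and on $(\mathcal L^+)^\perp$. It is self-adjoint, of norm at most 1. Hence

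$$|\langle\epsilon_i,(\mathcal P_t-\mathcal P_T)\epsilon_j\rangle_H|\le\max_i\|\mathcal P_{\mathcal E}\epsilon_i\|_H^2, \tag{20}$$

where $\mathcal P_{\mathcal E}$ projects onto the orthogonal complement of $\mathcal L^-$ in $\mathcal L^+$. This complement is the orthogonal sum

$$\mathcal E=\{\mathcal Py^-\}\oplus\{(I-\mathcal P)y^+\}.$$

Let $y=Y_t\vartheta$. By (16), $\|\phi_i\|=O(\sqrt{\kappa/\lambda})$. So Lemma 4.2(i), (ii) and (16) give

$$|\langle\epsilon_i,\mathcal Py^-\rangle_H|\le O\big(\rho\sqrt{\kappa/\lambda}\big)\|\vartheta\|,\qquad \|\mathcal Py^-\|_H\ge\Omega\big(1/\sqrt{\kappa\lambda}\big)\|\vartheta\|.$$

Thus the projection of $\epsilon_i$ onto the first summand has norm $O(\kappa\rho)$. By (17), the same holds for the second. So (20) is at most

$$O(\kappa^2\rho^2)=O(\eta\log^2n/\kappa)\le\eta,$$

and Lemma 4.1 finishes the proof. ∎

**Theorem 4.1.** *Let $0<\beta\le1$, $n\ge n_0(\beta)$ and $0<\eta\le1$. For every deterministic algorithm in the model of Section 2, there are a strictly convex problem (10) and replies satisfying (3) with the following property. Either the algorithm makes at least*

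$$\big\lfloor n^{-\beta}\sqrt{\eta n}\big\rfloor$$

*calls, or its output is infeasible, or its objective error exceeds one eighth of the initial duality gap.*

*Proof.* The displayed number is $T$. Answer the calls by the construction. If the algorithm makes $T$ calls, Lemma 4.4 shows that the replies are valid, and we are done. Otherwise let $\tilde x$ be its output, which we may assume feasible. Fill the remaining steps with $H=\chi^{-1}I$ and $a=\tilde x-e$. Take the instance given by $\mathcal L_T$.

By Lemma 4.2(iii), the point

$$x^*=e+\xi=e/2+2\Lambda\sum_ty_{2t-1}$$

is nonnegative. Its entries sum to $n/2$, so it is feasible and $\|\xi\|\le n$. Since $\xi^+\in\mathcal L_T$,

$$f(x^*)=-n/2+\chi\|\xi\|^2/2\le-n/2+1.$$

By Lemma 4.4, the minimizer $(u',m)$ in (9) for $u=\tilde x-e$ lies in $\mathcal L(N,U)$. Put

$$\bar y=\sqrt n\sum_ty_{2t},\qquad \zeta=e-\bar y/2,\qquad \Delta=\tilde x-e-u'.$$

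We have $e^Tp_t=-n/2$ and $\bar y^Tp_t=-n$. So $\zeta\in N$ is orthogonal to $U$, and therefore $\zeta^Tu'=0$. Also $\bar y^Te=0$, $\bar y\ge-e/4$ and $\|\zeta\|\le n$. If $e^T\tilde x\le n$, then

$$f(\tilde x)\ge\tfrac12\bar y^T\tilde x+\zeta^T\Delta+\frac{\|\Delta\|^2}{2\chi}\ge-\frac n8-\frac{\chi\|\zeta\|^2}2\ge-\frac n8-1.$$

If $e^T\tilde x>n$, then $f(\tilde x)>0$. In both cases the objective error is at least $3n/8-2$. This exceeds one eighth of $2n^2/(n-1)$. ∎

The duality gap of a feasible point is at least its objective error. So the same bound holds for an eightfold reduction of the gap.

## 5. Final Remarks

Theorems 3.1 and 4.1 determine the number of calls up to a factor $n^{o(1)}$ whenever $1/n\le\eta\le1$ and $n^{-O(1)}\le\varepsilon\le1/8$. In particular, for $\eta\ge n^{-o(1)}$, no deterministic algorithm in this model improves on the exponent of $n$ attained in [1].

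The results have three limitations.

1. They count calls. Problems (4) and (5) are as large as the original problem, so we claim no better running time.
2. The lower bound covers a randomized method if its randomness serves only to produce estimates, and it is correct for all estimates satisfying (3). It does not cover arbitrary use of random right-hand sides. We have not determined the complexity of that larger class.
3. The quadratic term is essential to our construction. The spectrum of $Q_0$ puts about $\delta n$ eigenvalues near the median $\lambda$ for every scaling, which yields (18) and (19). We do not prove the corresponding lower bound for linear programming.
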